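# Cutoffs for symmetric point-to-point algorithms: a classification by prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symmetric point-to-point algorithms are a class of crash-tolerant algorithms that includes the Chandra and Toueg failure detector. Tran, Konnov, and Widder showed that two processes suffice to verify their LTL\X properties with two universally quantified indexes. We classify all prefixes over $\forall,\exists,\mathbf F,\mathbf G$ that can precede an LTL\X formula. For finite-state algorithms under partial synchrony with fixed bounds $\Delta\ge2$ and $\Phi\ge0$, the worst-case optimal cutoff is constant, polynomial, exponential, or not computably bounded, and the prefix determines which. In the constant case the cutoff is the number of universal quantifiers (at least one), also for infinite-state algorithms and any Global Stabilization Time (GST). For finite-state algorithms, this case has computable cutoffs for $\Delta$ and $\Phi$ as well. Finally, for fixed $\Delta\ge0$ and $\Phi\ge1$, six of the eight Chandra–Toueg classes have cutoff 2, while membership in $\Diamond\mathcal S$ and $\Diamond\mathcal W$ is undecidable.

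*Key words and phrases:* cutoffs, failure detectors, partial synchrony, indexed temporal logic.

## 1. Introduction

A distributed algorithm has to work for any number of processes, whereas a model checker handles one instance at a time. A cutoff closes this gap. It is a number $c$ such that an algorithm that violates a property already does so with at most $c$ processes.

Tran, Konnov, and Widder [TKW20, TKW23] introduced symmetric point-to-point algorithms. They proved cutoff 1 for properties $\bigwedge_i\omega_i$ and cutoff 2 for properties $\bigwedge_{i\ne j}\psi_{i,j}$, in an unrestricted model and under partial synchrony. Their theorems do not treat existential quantifiers or a bound on the number of crashes, and they leave the time bounds as parameters.

We determine how far these theorems extend when process quantifiers and temporal operators may be interleaved freely in front of the formula.

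**Contributions.**

1. We divide all prefixes into four types. For finite-state algorithms and fixed $\Delta\ge2$ and $\Phi$, their worst-case optimal cutoffs are constant, polynomial, exponential, and not computably bounded, respectively (Theorem 4.2).
2. For the first type we give the exact cutoff. It is valid for infinite-state algorithms and many timing models, and it contains the four cutoff theorems of [TKW23]. Under a restriction on equality, it adapts to any bound on crashes that leaves a correct process (Theorem 4.1).
3. For the first type and finite-state algorithms, correctness for all $N$, $\Delta$, $\Phi$, and GST reduces to finitely many finite-state instances (Theorem 6.1).
4. For fixed $\Delta\ge0$ and $\Phi\ge1$, five of the six Chandra–Toueg properties have cutoff 2, and Eventual Weak Accuracy is undecidable (Theorem 7.1).

**Structure.** Section 2 lists the motivating properties, and Section 3 defines the model. Section 4 states the classification, which is proved in Section 5. Section 6 treats unknown time bounds, and Section 7 the failure detector classes. Related work is discussed in Section 8.

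## 2. Challenges beyond universal properties

Let $C(p)$ mean that $p$ has not crashed yet, and let $S(p,q)$ mean that $p$ suspects $q$. Chandra and Toueg [CT96] use the six properties below. The variable $r$ expresses their assumption that some process never crashes.

- Strong Completeness: $\mathbf{FG}\,\forall p\,\forall q\,\big(C(p)\wedge\neg C(q)\Rightarrow S(p,q)\big)$.
- Weak Completeness: $\forall r\,\forall q\,\exists p\,\mathbf{FG}\big(C(r)\wedge\neg C(q)\Rightarrow C(p)\wedge S(p,q)\big)$.
- Strong Accuracy: $\mathbf G\,\forall p\,\forall q\,\big(C(p)\wedge C(q)\Rightarrow\neg S(p,q)\big)$.
- Eventual Strong Accuracy: the same with $\mathbf{FG}$ in place of $\mathbf G$.
- Weak Accuracy: $\forall r\,\exists q\,\forall p\,\big(\mathbf G\,C(r)\Rightarrow\mathbf G(C(q)\wedge(C(p)\Rightarrow\neg S(p,q)))\big)$.
- Eventual Weak Accuracy: $\forall r\,\exists q\,\forall p\,\mathbf{FG}\big(C(r)\Rightarrow C(q)\wedge(C(p)\Rightarrow\neg S(p,q))\big)$.

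The three strong properties are covered by [TKW23]. Going further raises the following challenges:

1. Removing processes may remove the witness of an existential quantifier.
2. Quantifiers do not always commute with temporal operators. To refute $\mathbf F\,\forall p\,\mathit{Done}(p)$, a run may use different processes at different times.
3. If crashes are bounded, a small run cannot be enlarged by adding crashed processes.
4. If $\Delta$ is unknown, the buffers are unbounded even for a finite-state algorithm.

## 3. Model of Computation

We use the model of [TKW23] with one extension: a message may depend on the variable kept for its addressee. We write $[N]=\{1,\dots,N\}$.

### 3.1. The Process Template

An *algorithm* has locations $\mathit{Loc}=\mathit{Loc}_{snd}\uplus\mathit{Loc}_{rcv}\uplus\mathit{Loc}_{comp}$, messages $\mathit{Msg}$, a data domain $D$, initial values $\ell_0\in\mathit{Loc}$ and $d_0\in D$, and functions

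$$\mathit{nextLoc}\colon\mathit{Loc}\to\mathit{Loc},\qquad \mathit{genMsg}\colon\mathit{Loc}_{snd}\times D\to\mathit{Msg},\qquad \mathit{nextVal}\colon\mathit{Loc}\times2^{\mathit{Msg}}\times D\to D .$$

It is a *broadcast algorithm* if $\mathit{genMsg}$ ignores its second argument. These are the algorithms of [TKW23], and all our lower bounds use only them.

### 3.2. The Global System

**Configurations.** A configuration of $\mathcal G_N$ gives each process $i\in[N]$ a location $pc_i\in\mathit{Loc}\cup\{\ell_{crash}\}$ and an activity flag. For all $i,j\in[N]$, including $i=j$, it has a *link* $(i,j)$ with three components:

- the variable $d_{ij}$ that $i$ keeps for $j$;
- the set $\mathit{rcvd}_{ij}$ of messages that $i$ has received from $j$;
- the buffer $\mathit{buf}_{ij}$ of pairs (message, age) in transit from $j$ to $i$.

Initially all processes are inactive at $\ell_0$, all variables equal $d_0$, and all sets are empty.

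**Transitions.** Each round $1,2,\dots$ consists of four transitions.

1. *Schedule.* Some processes crash, and some non-crashed processes become active. All ages grow by one, and buffers to crashed processes are emptied.
2. *Send.* Each active $i$ at a send location takes a step, adding $(\mathit{genMsg}(pc_i,d_{ij}),0)$ to $\mathit{buf}_{ji}$ for every $j$.
3. *Receive.* Each active $i$ at a receive location takes a step, removing a subset of each $\mathit{buf}_{ij}$. The set $S_j$ of removed messages is *delivered* and added to $\mathit{rcvd}_{ij}$.
4. *Computation.* The remaining active processes take a step.

In a step, $i$ sets $d_{ij}:=\mathit{nextVal}(pc_i,S_j,d_{ij})$ for every $j$, where $S_j=\emptyset$ outside Receive. It then moves to $\mathit{nextLoc}(pc_i)$ and becomes inactive.

A *run* is the resulting infinite sequence of configurations. We omit additional stuttering, which our properties cannot observe. A process is *correct* if it never crashes. Delivery is *eager* if every receive step empties the buffers it reads.

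**Reindexing.** Let $h\colon[M]\to[N]$ be any map and $\kappa$ a configuration of $\mathcal G_N$. In the configuration $\kappa^h$ of $\mathcal G_M$, process $i$ copies process $h(i)$, and link $(i,j)$ copies link $(h(i),h(j))$. For a run $\pi$ we define $\pi^h$ position by position. An injective $h$ gives a *projection*. An *environment* is a class of runs closed under reindexing.

### 3.3. Time Constraints

Partial synchrony $\mathrm{PS}(\Delta,\Phi)$ [DLS88, TKW23] requires:

- **(PS1)** A receive step of $i$ leaves no message of age at least $\Delta$ in any $\mathit{buf}_{ij}$.
- **(PS2)** For every $r\ge1$, a process that has not crashed by the end of round $r+\Phi$ takes a step in one of the rounds $r,\dots,r+\Phi$.

With GST $T$, these constraints apply only from round $T$ on. The notation $\mathrm{PS}(\Delta,\Phi)$ always means $T=1$.

A run is *fair* if every correct process takes infinitely many steps, and every message sent to a process with infinitely many receive steps is delivered. Partially synchronous runs are fair for every GST.

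### 3.4. Properties

An algorithm interprets each predicate symbol $P$ as a set of configurations of $\mathcal G_2$. The atom $P(x,y)$ holds in $\kappa$ if $\kappa^h\in P$, where $h(1)=x$ and $h(2)=y$. We write $P(x)$ for $P(x,x)$.

A *sentence* consists of a *prefix* $w\in\{\forall,\exists,\mathbf F,\mathbf G\}^*$ followed by a *matrix* $\psi$. Each quantifier binds its own process variable. The matrix is an LTL\X formula over atoms $P(x,y)$ and $x=y$.

Given an environment, $\mathcal G_N\models\varphi$ means that all its runs with $N$ processes satisfy $\varphi$. We write $\mathcal G_{N,f}\models\varphi$ when only runs with at most $f$ crashes are considered.

An algorithm is *finite* if $\mathit{Loc}$, $\mathit{Msg}$, and $D$ are finite and its predicates do not inspect buffers. Its *size* is $|\mathit{Loc}|\cdot|D|\cdot2^{|\mathit{Msg}|}$, the number of entries of $\mathit{nextVal}$.

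## 4. Cutoff Results for All Prefixes

Every prefix $w$ has exactly one of the following types.

| Type | Condition | Examples |
|---|---|---|
| I | No $\exists$ precedes a $\forall$, and if the last temporal operator is $\mathbf F$, no $\forall$ follows it | $\forall\forall$, $\ \mathbf{FG}\forall\forall$, $\ \mathbf F\forall\exists\mathbf G$ |
| II | $w\in\{\mathbf F,\mathbf G\}^*\,\mathbf F\,\forall^+$ | $\mathbf F\forall$, $\ \mathbf{GF}\forall\forall$ |
| III | $w\in\{\forall,\mathbf F,\mathbf G\}^*\,\mathbf F\,\forall^+$, and $w$ is not of type II | $\forall\mathbf F\forall$ |
| IV | All other prefixes | $\exists\forall$, $\ \mathbf F\forall\exists$ |

**Theorem 4.1.** *Fix any algorithm, finite or not, and any environment. Let $\varphi$ have a prefix of type I with $k$ universal quantifiers, and let $c=\max(k,1)$.*

1. *If $\mathcal G_N\models\varphi$ for all $N\le c$, then $\mathcal G_N\models\varphi$ for all $N$.*

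*If no equality atom of $\varphi$ contains an existentially quantified variable, then also:*

2. *$\mathcal G_N\models\varphi\iff\mathcal G_c\models\varphi$, for all $N\ge c$.*
3. *$\mathcal G_{N,f}\models\varphi\iff\mathcal G_{k+1,\min(f,k)}\models\varphi$, for all $N\ge k+1$ and $0\le f<N$.*

The prefixes $\forall$ and $\forall\forall$ in point 2 give Theorems 4.1, 4.2, 6.1, and 6.2 of [TKW23]; see also the remark after Lemma 5.1.

For fixed $\Delta$ and $\Phi$, let $c_\varphi(n)$ be the least $c\ge1$ such that every finite algorithm of size at most $n$ that violates $\varphi$ under $\mathrm{PS}(\Delta,\Phi)$ does so with at most $c$ processes. This number exists because there are finitely many such algorithms up to renaming.

**Theorem 4.2.** *Fix $\Delta\ge2$, $\Phi\ge0$, and a prefix $w$ with $k$ universal quantifiers. The following bounds hold, with constants depending on $\varphi$, $\Delta$, and $\Phi$.*

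| Type of $w$ | For every $\varphi$ with prefix $w$ | For some equality-free $\varphi$ with prefix $w$ |
|---|---|---|
| I | $c_\varphi(n)\le\max(k,1)$ | $c_\varphi(n)=\max(k,1)$ for large $n$ |
| II | $c_\varphi(n)\le n^{O(1)}$ | $c_\varphi(n)\ge n^{\Omega(1)}$ |
| III | $c_\varphi(n)\le2^{n^{O(1)}}$ | $c_\varphi(n)\ge2^{n^{\Omega(1)}}$ |
| IV | | $c_\varphi$ has no computable upper bound |

*Whether a finite algorithm satisfies $\varphi$ for all $N$ is decidable for types I–III. For type IV it is undecidable for some fixed $\varphi$ with prefix $w$.*

The proofs rest on five lemmas.

- Lemmas 5.1 and 5.2 say that runs can be reindexed and glued.
- Lemma 5.3 gives normal forms for prefixes.
- Lemma 5.4 bounds the number of paths needed to provide a witness at every position.
- Lemma 5.5 lets message delays steer each process along any path of a given graph.

## 5. Detailed Proofs for the Classification

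### 5.1. Reindexing and Gluing

**Lemma 5.1.** *Each of the following is an environment: all runs; the fair runs; the partially synchronous runs for given $\Delta$, $\Phi$, and GST; any union of environments.*

*Proof.* Each transition rule, timing constraint, and fairness condition concerns either one process, or two processes and the links between them. It is the same condition whether the two processes are equal or distinct. The data of the pair $(i,j)$ in $\pi^h$ are those of the pair $(h(i),h(j))$ in $\pi$. Hence every such condition passes from $\pi$ to $\pi^h$. ∎

The untimed model of [TKW23, Section 3.2] has no ages and forbids sending a message that is still in an outgoing buffer. This is again a condition on each link. So Lemma 5.1 and Theorem 4.1 hold for that model with the same proofs.

**Lemma 5.2.** *Let $\pi_1,\dots,\pi_r$ be $\mathrm{PS}(\Delta,\Phi)$ runs of $\mathcal G_{k+m}$ with the same projection on $[k]$. There is a $\mathrm{PS}(\Delta,\Phi)$ run of $\mathcal G_{k+rm}$ whose projection on $[k]$ together with the $a$-th block of $m$ further processes is $\pi_a$, for every $a$.*

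*Proof.* The given runs prescribe all locations and flags, and all links except those between different blocks. Let the remaining links evolve by the rules, with eager delivery. The rules for locations and flags do not refer to links, so this is a run. The new links satisfy (PS1), and every other constraint is inherited from some $\pi_a$. ∎

### 5.2. Moving Quantifiers

**Lemma 5.3.** *Let $\varphi$ have matrix $\psi$.*

1. *If its prefix has type I, then $\varphi\equiv\forall x_1\dots\forall x_k\,\theta$, where $\theta$ is $\psi$ preceded by a word over $\{\exists,\mathbf F,\mathbf G\}$.*
2. *If its prefix has type II or III, then $\neg\varphi$ is equivalent to $\exists\bar x\,\mathbf G\,\exists\bar y\,\neg\psi$ or to $\exists\bar x\,\mathbf{FG}\,\exists\bar y\,\neg\psi$. For type II, $\bar x$ is empty.*

*Proof.* Call a formula *rising* if it stays true once it is true, and *falling* if it stays false once it is false. Formulas $\mathbf G\chi$ are rising, formulas $\mathbf F\chi$ are falling, and quantifiers preserve both notions.

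On rising formulas, $\mathbf G$ has no effect and $\mathbf F$ returns the limit truth value. On falling formulas the roles are exchanged. There are finitely many processes, so limits commute with quantifiers. Thus

$$O\,Qx\,\theta\equiv Qx\,O\,\theta\qquad\text{for }O\in\{\mathbf F,\mathbf G\},\ Q\in\{\forall,\exists\},\ \theta\text{ rising or falling.}$$

Consequently, all quantifiers before the last temporal operator of the prefix can be moved to the front, keeping their order.

For point 1, if the last temporal operator is $\mathbf G$, first move the universal quantifiers after it to its left, using $\mathbf G\forall\equiv\forall\mathbf G$. For point 2, note that a word of temporal operators ending in $\mathbf F$ is equivalent to $\mathbf F$ or $\mathbf{GF}$. ∎

*Proof of Theorem 4.1.* Write $\varphi\equiv\forall\bar x\,\theta$ as in Lemma 5.3. Let $\pi$ violate $\theta(\bar b)$, and let $X$ be the set of entries of $\bar b$, so $|X|\le k$. Let the image of $h$ contain $X$. Assume that $h$ is injective, or that the restriction on equality holds. We claim that $\pi^h$ violates $\varphi$.

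Choose one preimage for each element of $X$, obtaining $\bar a$ with $h(\bar a)=\bar b$. For any values $\bar e$ of the existential variables, the atoms have the same truth values in $\pi^h$ under $(\bar a,\bar e)$ as in $\pi$ under $(\bar b,h(\bar e))$. Hence so does the matrix, at every position. The implication from $\pi^h$ to $\pi$ is preserved by $\exists$, $\mathbf F$, and $\mathbf G$. So $\theta(\bar a)$ in $\pi^h$ would imply $\theta(\bar b)$ in $\pi$, which proves the claim.

For point 1, project on $X$, or on any one process if $X=\emptyset$.

For point 2, observe that for every $M\ge c$ some map on $[M]$ has an image containing $X$. A violation in one instance therefore gives a violation in $\mathcal G_M$.

For point 3, project a violating run of $\mathcal G_{N,f}$ on $k+1$ processes that include $X$ and a correct process. At most $\min(f,k)$ of them crash. Conversely, a violating run of $\mathcal G_{k+1,\min(f,k)}$ has a correct process $p$. Let $h$ fix $[k+1]$ and map the rest of $[N]$ to $p$. This adds no crashes. ∎

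### 5.3. Upper Bounds for Types II and III

Consider a directed graph with $s$ labelled vertices, some of which are *initial*, *accepting*, or *marked*. A *good path* is an infinite path from an initial vertex that visits accepting vertices infinitely often.

A *cover* is a finite set of good paths with the same label sequence such that, at every position, one of them is at a marked vertex. An *eventual cover* may miss finitely many positions.

**Lemma 5.4.** *If there is a cover, there is one with at most $2^{2s^2+2}$ paths. If all labels are equal, $4s^2$ paths suffice. The same holds for eventual covers.*

*Proof.* *General labels.* A *bundle* is a nonempty finite set of finite paths with the same length and label sequence. It is *covering* if each position is marked on one of its paths.

The *triple* of a path records its first vertex, its last vertex, and whether it visits an accepting vertex. The *profile* of a bundle is the set of its triples. There are at most $2^{2s^2}$ profiles.

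Suppose that the truncations of a bundle to lengths $t$ and $t'$ have the same profile, where $1\le t<t'$. Whenever $\rho$ up to $t$ and $\rho'$ up to $t'$ have the same triple, form the path that follows $\rho$ up to $t$ and then $\rho'$ from $t'$ on. This path has the triple of $\rho'$. Every path of the bundle occurs as some $\rho$ and as some $\rho'$. So the new bundle has the same profile, and it is covering if the old one was. By repeating this operation, we reduce any positive length to one between $1$ and $2^{2s^2}$.

Now take a cover or an eventual cover. Choose $1\le t_0<t_1$ such that:

- all positions from $t_0$ on are covered;
- each path has the same vertex at $t_0$ and $t_1$;
- each path visits an accepting vertex between $t_0$ and $t_1$.

Let $Y$ be the set of vertices at position $t_0$. Shorten the bundle of *stems* on $[0,t_0]$ and the bundle of *loops* on $[t_0,t_1]$.

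Profiles are preserved. Hence the stems start at initial vertices and end exactly at the vertices of $Y$. Each loop is a closed walk through an accepting vertex, and the loops start exactly at the vertices of $Y$. So every stem and every loop is part of a good path $\text{stem}\cdot\text{loop}^\omega$, and all these paths have the same labels.

Choose one such path marking each position of the loop bundle. For a cover, do the same for the stem bundle. This uses at most $2(2^{2s^2}+1)$ paths.

*Equal labels.* For each marked vertex $v$ on a closed walk through an accepting vertex, fix such a walk of length $1\le c_v\le2s$. For each residue modulo $c_v$, take a shortest path from an initial vertex to $v$ whose length has that residue, if one exists. Its length is below $sc_v\le2s^2$. Continue it by repeating the closed walk. This gives at most $2s^2$ good paths.

Each of them visits its $v$ along an arithmetic progression of positions, with difference $c_v$ and start below $2s^2$. The union $Z$ of these progressions contains every $t$ such that one of the vertices $v$ is reachable in exactly $t$ steps.

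Each path of the given cover eventually stays in a strongly connected component with an accepting vertex. Hence $Z$ is cofinite. It is also periodic from $2s^2$ on, so it contains every $t\ge2s^2$. For a cover, add one original path for each earlier position. ∎

*Proof of the upper bounds in Theorem 4.2.* Type I follows from Theorem 4.1.

Cap all ages at $\Delta$, as in [TKW23, Section 7]. Messages of age at least $\Delta$ leave their buffer together, at the next receive step or crash. So a run is determined by its capped version. With counters for the sub-round and for (PS2), each instance becomes a finite transition system. Each instance can therefore be model checked after expanding the quantifiers.

For types II and III, use Lemma 5.3, with $k_0$ variables in $\bar x$ and $m$ in $\bar y$. Take a violating run with more than $k_0+m$ processes. Rename processes so that the witnesses $\bar a$ for $\bar x$ lie in $[k_0]$. On $\mathcal G_{k_0+m}$ define the LTL formula

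$$\chi=\bigvee_{\bar b\in[k_0+m]^m}\neg\psi(\bar a,\bar b).$$

The tableau construction [VW94] gives a Büchi automaton that accepts every word and, on accepting runs, is in a marked state exactly at the positions where $\chi$ holds. Take its product with the capped $\mathcal G_{k_0+m}$. This graph has $s=n^{O(1)}$ vertices. Label each vertex by the projection of its configuration on $[k_0]$. For type II, all labels are equal.

Project the violating run on $[k_0]\cup J$, for every set $J$ of $m$ other processes. These projections give a cover in the $\mathbf G$ case and an eventual cover in the $\mathbf{FG}$ case. Conversely, by Lemma 5.2, a cover of the same kind with $r$ paths gives a violating run with $k_0+rm$ processes.

Lemma 5.4 now yields the cutoffs $4ms^2$ for type II and $k_0+m\,2^{2s^2+2}$ for type III. They are computable, so verification is decidable. ∎

### 5.4. Lower Bounds for Types I–III

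Let $K$ be a nonempty finite directed graph in which every vertex has a successor. Add a vertex $\iota$ with an edge to each vertex of $K$.

**Lemma 5.5.** *One can construct a finite broadcast algorithm $\mathcal A_K$, of size polynomial in $|K|$, with the following properties. Each process $i$ holds a vertex $v_i$, initially $\iota$. It works in phases of a fixed number of steps, and $v_i$ moves along an edge at the end of each phase. For any $N$ infinite paths from $\iota$, there is a crash-free $\mathrm{PS}(2,0)$ run in which process $i$ follows the $i$-th path.*

*Proof.* Let $b=\max(1,\lceil\log_2|K|\rceil)$. There is one message. The locations form a cycle that repeats "send, receive, receive" $b$ times, and a phase is one pass through this cycle.

The variable $d_{ij}$ stores a vertex and $b$ bits. The first receive step of each triple records whether anything arrived from $j$. The last step of the phase uses the bits to select a successor of the vertex, through a fixed surjection. Let $v_i$ be the vertex in $d_{ii}$.

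If all processes step in every round, each message may be delivered at age 1 or at age 2. Thus all bits can be chosen freely. ∎

These runs satisfy $\mathrm{PS}(\Delta,\Phi)$ for all $\Delta\ge2$ and $\Phi\ge0$.

Let $\mathit{Sync}(x,y)$ say that $x$ and $y$ are at the same location and have not crashed. Once $\mathbf G\,\mathit{Sync}(x,y)$ holds, both processes run infinitely many phases, and they do so simultaneously. Below, quantifiers whose variables do not occur in the matrix are vacuous.

**Type I.** Only $k\ge2$ needs proof. Let $K$ consist of $k$ isolated self-loops, and let $\mathit{At}_a(x)$ say that $v_x$ is the $a$-th vertex. Use the matrix $\neg\bigwedge_{a\le k}\mathbf{FG}\,\mathit{At}_a(x_a)$ on the universal variables. A violation exists exactly when $N\ge k$.

**Type II.** Let $K$ be a cycle of length $r$ with a distinguished vertex $o$. Let $\mathit{Mark}(y)$ say that $y$ has not crashed and $v_y\in\{\iota,o\}$. With matrix $\neg\mathit{Mark}(y)$, the negated sentence is $\mathbf G\,\exists y\,\mathit{Mark}(y)$ or $\mathbf{FG}\,\exists y\,\mathit{Mark}(y)$.

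Both hold when $r$ processes enter the cycle at distinct vertices. Conversely, a phase of a correct process lasts between $3b$ and $3b(\Phi+1)$ rounds. So each process is marked on a set of positions of upper density at most $(\Phi+1)/r$. Every violation therefore needs $N\ge r/(\Phi+1)$, while the size of $\mathcal A_K$ is polynomial in $r$.

**Type III.** Let $r\ge7$ and $\Lambda=\operatorname{lcm}(1,\dots,r)$. Then $\Lambda\ge2^r$ [Nai82]. Let $K$ be the disjoint union of:

- a path $a_1\to\dots\to a_r\to z$, with further edges $z\to z$ and $z\to a_1$;
- for each $i\le r$, a cycle $K_i$ of length $i$ with a distinguished vertex $o_i$;
- two vertices with edges $u\to u'$, $u'\to u'$, and $u'\to u$.

We use four predicates.

- $\mathit{Ok}(x,y)$ says that $\mathit{Sync}(x,y)$ holds and, for each $i$, if $v_x=a_i$ and $v_y\in K_i$ then $v_y=o_i$.
- $\mathit{Check}(x,y)$ says that $v_x=\iota$, or that $v_x=a_i$ and $v_y\in K_i$ for some $i$.
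- $\mathit{At}_z(x)$ says $v_x=z$.
- $\mathit{At}_u(y)$ says $v_y=u$.

Take $x$ bound before the last $\mathbf F$ and $y$ bound after it. Use the matrix $\neg\chi$, where

$$\chi=\mathbf G\,\mathit{Ok}(x,y)\wedge\Big[\mathit{Check}(x,y)\vee\Big(\mathit{At}_z(x)\wedge\mathit{At}_u(y)\wedge\big(\mathit{At}_u(y)\,\mathbf U\,(\neg\mathit{At}_u(y)\,\mathbf U\,\neg\mathit{At}_z(x))\big)\Big)\Big].$$

Some run satisfies $\exists x\,\mathbf G\,\exists y\,\chi$. Let $x$ traverse the first component with period $\Lambda$. Put one process on each $K_i$, at $o_i$ whenever $x$ is at $a_i$. For each of the $\Lambda-r$ phases of a period that $x$ spends at $z$, add a process that is at $u$ in just that phase of every period.

Conversely, suppose a run satisfies $\exists x\,\mathbf{FG}\,\exists y\,\chi$. Then $x$ is correct, moves in the first component, and never stays at $z$ forever. Consider a late passage through $a_1,\dots,a_r$, followed by $\ell$ phases at $z$.

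The witness for $a_i$ is at $o_i$ in that phase and again $r+\ell$ phases later. So every $i\le r$ divides $r+\ell$, and $\ell\ge\Lambda-r$. The witness for a phase at $z$ leaves $u$ at the end of that phase and does not return before $x$ leaves $z$. Hence the $\ell$ phases have distinct witnesses, and $N\ge2^r-r$. Since $|K|=O(r^2)$, the lower bound follows.

### 5.5. Undecidability for Type IV

It is undecidable whether a finite set of Wang tiles tiles some torus [GK72]. By repeatedly deleting tiles without a right neighbour, we may assume that the set is nonempty and every tile has one.

A *row* is an infinite sequence $\xi(0),\xi(1),\dots$ of horizontally matching tiles. A *cylinder* is a family of rows $(\xi_i)_{i\in\mathbb Z_H}$, with $H\ge1$, such that $\operatorname{top}\xi_i(t)=\operatorname{bot}\xi_{i+1}(t)$ for all $i$ and $t$. A torus unrolls to a cylinder. A cylinder has two equal columns, so it yields a torus. Thus the existence of a cylinder is undecidable.

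Let $K$ have vertices $(\text{tile},\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}$. There is an edge to $(\text{tile}',\alpha',\beta')$ if the tiles match horizontally and $\beta'=\alpha$. We use three predicates.

- $\mathit{Fit}(x,y)$ says that $\mathit{Sync}(x,y)$ holds, and that either $v_x=v_y=\iota$ or the tile of $y$ fits on top of the tile of $x$.
- $\mathit{Now}(x)$ says that $v_x=\iota$ or that $v_x$ has $\alpha=1$.
- $\mathit{Prev}(x)$ says that $v_x$ has $\beta=1$.

A cylinder gives a *canonical run* of $\mathcal A_K$. After leaving $\iota$, process $i\in\mathbb Z_H$ holds $\xi_i(t)$ in phase $t=0,1,\dots$, with $\alpha=1$ iff $t\equiv i$, and $\beta=1$ iff $t\equiv i+1\pmod H$.

A prefix of type IV falls under one of two cases.

*Case 1: some $\exists x$ precedes some $\forall y$.* Use the matrix $\neg\mathbf{FG}\,\mathit{Fit}(x,y)$. Its value does not depend on the position, so the negated sentence is $\forall x\,\exists y\,\mathbf{FG}\,\mathit{Fit}(x,y)$.

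The canonical run satisfies this formula. In any run satisfying it, following witnesses leads to a cycle of processes. From some position on, they move simultaneously and their tiles form a cylinder.

*Case 2: the prefix lies in $\{\forall,\mathbf F,\mathbf G\}^*\,\mathbf F\,\forall^+\exists^+$.* Take a universal $x$ and an existential $y$, both after the last $\mathbf F$. Use the matrix $\neg\chi$, where

$$\chi=\mathit{Now}(x)\wedge\mathbf G\,\mathit{Sync}(x,y)\wedge\big(\mathit{Prev}(y)\Rightarrow\mathbf G\,\mathit{Fit}(y,x)\big).$$

The negated sentence is $\mathbf G\,\exists x\,\forall y\,\chi$ or $\mathbf{FG}\,\exists x\,\forall y\,\chi$. The canonical run satisfies both, with witness $t\bmod H$ in phase $t$ and any witness at $\iota$.

In a run satisfying the second formula, all processes eventually move simultaneously. Choose a witness $x_t$ in every late phase $t$. Then $\mathit{Prev}(x_t)$ holds in phase $t+1$, so $\mathit{Fit}(x_t,x_{t+1})$ eventually holds forever. Two witnesses coincide, which again gives a cylinder.

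In both cases, $\mathcal A_K$ violates a fixed sentence exactly when a cylinder exists. Verification is therefore undecidable. Each instance is decidable, so $c_\varphi$ has no computable upper bound. This completes the proof of Theorem 4.2. ∎

## 6. Cutoff Results for the Time Bounds

For finite algorithms and prefixes of type I, the time parameters can be eliminated too.

**Theorem 6.1.** *Given a finite algorithm and a sentence $\varphi$ whose prefix has type I and $k$ universal quantifiers, one can compute a number $B$ such that the following are equivalent:*

1. *$\varphi$ holds in all fair runs of all instances.*
2. *$\varphi$ holds under partial synchrony for all $N$, $\Delta$, $\Phi$, and GST.*
3. *$\varphi$ holds under $\mathrm{PS}(B,B)$ for all $N\le\max(k,1)$.*

*In particular, these conditions are decidable.*

*Proof.* For any $B$, point 1 implies point 2, and point 2 implies point 3. By Theorem 4.1 for fair runs, it remains to treat each $N\le\max(k,1)$ separately. We decide whether a fair violation exists and, if so, compute bounds under which a violation exists. Then $B$ is the largest bound obtained, or 1 if there is none.

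A *channel* is a link together with a message. The *log* of a run erases the buffers. It records at each transition the channels on which a copy is sent, and those on which at least one copy is delivered. The log of a fair violation satisfies three conditions.

- **(L1)** It obeys the rules of Section 3.2 other than those on buffer contents, it violates $\varphi$, and every correct process takes infinitely many steps.
- **(L2)** If the receiver of a channel takes infinitely many receive steps, every send on that channel is followed by a delivery on it.
- **(L3)** In each finite initial segment, each channel has at least as many sends as deliveries.

Conditions (L1) and (L2) are effectively $\omega$-regular, and (L3) is checked by one counter per channel. So the sequences satisfying (L1)–(L3) are those accepted by a vector addition system with states and a Büchi condition. Emptiness of such systems is decidable [Hab97].

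If the system is nonempty, Dickson's lemma gives an accepted sequence $uv^\omega$ in which $v$ decreases no counter in total. We find one by enumeration. Let $\ell=|uv|$. We show that it is the log of a $\mathrm{PS}(2\ell^2,2\ell^2)$ run.

At each delivery on a channel, remove the oldest copy, and then further oldest copies until at most $\ell$ remain. If the channel has a last delivery, remove all copies at that delivery.

Every delivery finds a copy. Until extra copies are first removed, this follows from (L3). Afterwards it holds because each such removal, other than at a last delivery, leaves $\ell$ copies, and no factor of $uv^\omega$ has more than $\ell$ deliveries in excess of sends.

For (PS1), first consider a channel with a delivery in $v$. Any $\ell$ consecutive transitions contain a delivery on it. It thus holds at most $2\ell$ copies, and each leaves within $2\ell^2$ transitions, at an age below $2\ell^2$.

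Now consider a channel without a delivery in $v$. Either its receiver takes no receive step after $u$, or the channel is empty after $u$ by (L2). During $u$, all ages are at most $\ell$.

For (PS2), every correct process steps in $v$, and all other processes crash within the first $\ell$ transitions. ∎

The Chandra and Toueg detector has unbounded timeouts when the bounds are unknown. It is covered by Theorem 4.1 for every GST, but not by Theorem 6.1.

## 7. Cutoffs for the Chandra and Toueg Classes

Each of the eight classes in [CT96] combines a completeness property with an accuracy property. The classes $\Diamond\mathcal S$ and $\Diamond\mathcal W$ are the two that use Eventual Weak Accuracy.

Both weak accuracy properties have prefixes of type IV, so Theorem 4.2 does not determine their status.

**Theorem 7.1.** *Fix $\Delta\ge0$ and $\Phi\ge1$, and consider $\mathrm{PS}(\Delta,\Phi)$.*

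1. *For every algorithm and $N\ge2$, each property of Section 2 other than Eventual Weak Accuracy holds in $\mathcal G_N$ if and only if it holds in $\mathcal G_2$.*
2. *It is undecidable whether a finite broadcast algorithm satisfies Eventual Weak Accuracy for all $N$, even among algorithms that satisfy Strong Completeness. Hence membership in $\Diamond\mathcal S$ and in $\Diamond\mathcal W$ is undecidable and has no computable cutoff.*

*Proof of point 1.* The first four properties fall under point 2 of Theorem 4.1 with $k=2$.

If a run violates Weak Accuracy, some correct $q$ is suspected at some position by a process $p$ that has not yet crashed. For any $M\ge2$, reindex by $h(1)=q$ and $h(i)=p$ for $2\le i\le M$. After the current round, crash processes $2,\dots,M$, and let process 1 step in every round with eager delivery. The only correct process has been suspected, so $\mathcal G_M$ violates Weak Accuracy. ∎

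For point 2, the property can no longer force processes to move together or compare their data. We encode tiles in the relative speeds of processes instead.

### 7.1. Encoding Tiles by Speeds

Fix a set of Wang tiles with colour set $V$. Put

$$R=\Phi+1,\qquad\varepsilon=\Delta+R,\qquad L=7\varepsilon,\qquad W=(R+1)L .$$

The locations form the cycle $\mathbb Z_W$, starting at $-1$. The locations $0$, $L$, and $RL$ broadcast their own names. All others receive.

Number the steps of a process from $-1$. For $n\ge0$, *window* $n$ consists of the steps $nW+a$ with $0\le a<W$. Let $\tau_p(n,a)$ be the round in which $p$ takes step $nW+a$.

The variable $d_{pq}$ contains a *monitor*, which fails permanently when the messages from $q$ violate one of the following conditions.

- **(M1)** Message $0$ is delivered at step 1 of every window and at no other step.
- **(M2)** In each window, exactly one of three events occurs, and it defines the *sign* of the window:
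  - sign $0$: step $L+1$ delivers message $L$;
  - sign $+1$: step $L+1$ delivers message $RL$;
  - sign $-1$: step $RL+1$ delivers message $L$.
- **(M3)** The sequence of signs is the code of some *class* $c\in\mathbb Z_3$ and some row $\xi$.

To define the code, group the windows into frames of $3|V|$ windows, indexed by $\mathbb Z_3\times V$. In frame $t$ the signs are as follows.

| Window | Sign |
|---|---|
| $(c,v)$ | $+1$ if $v=\operatorname{top}\xi(t)$, otherwise $0$ |
| $(c-1,v)$ | $0$ if $v=\operatorname{bot}\xi(t)$, otherwise $+1$ |
| $(c+1,v)$ | $-1$ |

A finite nondeterministic automaton can guess $c$ and the tiles. The monitor runs its subset construction and fails on the empty set. By König's lemma, this checks (M3).

Finally, $p$ suspects $q$ if the monitor has not failed, or if the last $RW+\Delta+2$ steps of $p$ delivered nothing from $q$. This is a finite broadcast algorithm, and the timeout gives Strong Completeness.

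The timeout never expires between correct processes. Indeed, $q$ sends within the $RW$ rounds after the first of these steps. One of the last two steps is a receive step at least $\Delta$ rounds after that send, so (PS1) forces a delivery.

### 7.2. Signs along a Chain of Links

Consecutive steps of a correct process $p$ are between $1$ and $R$ rounds apart. Let $a\in\{0,L,RL\}$, and suppose that step $nW+a+1$ of $p$ delivers a copy sent in round $\sigma$. Then

$$|\sigma-\tau_p(n,a)|\le\varepsilon.\tag{1}$$

Indeed, $\sigma\le\tau_p(n,a)+R$. Also, the receive step $nW+a-1$ did not deliver this copy, so (PS1) gives $\sigma>\tau_p(n,a)-R-\Delta$.

**Lemma 7.2.** *Let $p_0,\dots,p_j$ be correct processes, not necessarily distinct, with $j\le3$. Suppose that the monitors on the links $(p_{i+1},p_i)$ never fail. Then, in every window, the signs of these links sum to $-1$, $0$, or $1$.*

*Proof.* Put $g_p(n)=\tau_p(n,L)-\tau_p(n,0)$. This number lies in $[L,RL]$, an interval of length $\Phi L$. Consider one of the links $(p,q)$, with sign $e$ in window $n$. We show that

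$$|g_p(n)-g_q(n)-e\Phi L|\le2\varepsilon.\tag{2}$$

Every copy of message $0$ from $q$ is delivered. By (M1) and (1), delivery matches window starts of $q$ with window starts of $p$ at distance at most $\varepsilon$, and it uses all starts on both sides. Consecutive starts are at least $W>2\varepsilon$ apart. So the matching is an increasing bijection of $\mathbb N$, that is, the identity. Hence $|\tau_p(n,0)-\tau_q(n,0)|\le\varepsilon$ for all $n$.

The rounds $\tau_p(n,L)$ and $\tau_p(n,RL)$ are at least $L>2\varepsilon$ away from both $\tau_p(n,0)$ and $\tau_p(n+1,0)$. By (1), the message that determines $e$ was therefore sent in window $n$ of $q$.

If $e=0$, then $|\tau_p(n,L)-\tau_q(n,L)|\le\varepsilon$, and (2) follows. If $e=+1$, then

$$\tau_p(n,L)\ge\tau_q(n,RL)-\varepsilon\ge\tau_q(n,L)+\Phi L-\varepsilon .$$

Thus $\Phi L-2\varepsilon\le g_p(n)-g_q(n)\le\Phi L$. The case $e=-1$ is symmetric.

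Let $E$ be the sum of the signs. Adding (2) along the chain gives $|E|\,\Phi L\le\Phi L+6\varepsilon<2\Phi L$. ∎

### 7.3. Correctness of the Reduction

*Proof of point 2 of Theorem 7.1.* We show that the algorithm violates Eventual Weak Accuracy if and only if a cylinder exists.

(⇒) In a violating run, some process is correct, and each correct process is suspected infinitely often by a correct one. The monitor of such a pair never fails. So there is a periodic sequence $p_0,p_1,\dots$ of correct processes in which each link $(p_{i+1},p_i)$ carries the code of a class $c_i$ and a row $\xi_i$. We choose these periodically in $i$ and apply Lemma 7.2 four times.

- Adjacent links have different classes. If both had class $c$, a window $(c+1,v)$ would have sum $-2$.
- Suppose adjacent links, in either order, carry $(c,\xi)$ and $(c+1,\xi')$. In frame $t$, the window $(c,\operatorname{top}\xi(t))$ has sign $+1$ on the former. Its sign on the latter must then be $0$, so $\operatorname{top}\xi(t)=\operatorname{bot}\xi'(t)$.
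- The classes $c,c+1,c$ cannot be consecutive. If $\xi'$ is the middle row, the previous point shows that window $(c,\operatorname{bot}\xi'(0))$ of frame 0 has signs $+1,0,+1$.
- The classes $c,c-1,c$ cannot be consecutive. If $\xi'$ is the middle row, window $(c+1,\operatorname{bot}\xi'(0))$ of frame 0 has signs $-1,0,-1$, because $c-2=c+1$ in $\mathbb Z_3$.

Hence $c_{i+1}-c_i$ is always $1$ or always $-1$. By the second point, the rows form a cylinder when read forwards or backwards, respectively.

(⇐) Take a cylinder $(\xi_i)_{i\in\mathbb Z_H}$. By repeating it, assume that 3 divides $H$. We use processes $i\in\mathbb Z_H$, no crashes, and eager delivery. All processes take step $-1$ in round 1 and begin window $n$ in round $2+2RLn$. In each window a process uses one of two modes.

- Mode 1 has $L$ gaps of $R$ rounds between steps, and then $RL$ gaps of one round. It sends messages $L$ and $RL$ at offsets $RL$ and $2RL-L$.
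- Mode 0 has $RL$ gaps of one round, and then $L$ gaps of $R$ rounds. It sends these messages at offsets $L$ and $RL$.

This run satisfies $\mathrm{PS}(\Delta,\Phi)$. Distinct sending rounds are at least $L>\varepsilon$ apart. By (1) and eagerness, the step after a send delivers exactly the messages sent in the round of that send.

The offsets $L$, $RL$, and $2RL-L$ are distinct because $R\ge2$. So (M1) and (M2) hold on every link $(p,q)$, and the sign is the mode of $p$ minus the mode of $q$.

Let $c=i\bmod3$. In frame $t$, process $i$ uses mode 1 in the window $(c-1,\operatorname{bot}\xi_i(t))$ and in all windows $(c+1,v)$. Elsewhere it uses mode 0.

Process $i+1$ then uses mode 1 exactly in the window $(c,\operatorname{top}\xi_i(t))$ and in all windows $(c-1,v)$. Subtracting the modes shows that link $(i+1,i)$ carries the code of $(c,\xi_i)$. Its monitor never fails, so every process is suspected forever by a correct process. ∎

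## 8. Related work

### 8.1. Cutoffs

The closest results are those of Tran, Konnov, and Widder [TKW20, TKW23]. We take from them the model, the index projection, the capping of ages, and the exchange of $\mathbf{FG}$ with finite conjunctions, which Lemma 5.3 generalizes.

Cutoffs are also known for token-passing systems [EN95, AJKR14] and guarded protocols [EK00, AJK16]. Letting new processes copy an existing one is a standard device of that literature. Lotan, Frenkel, and Shoham [LFS24] validate cutoffs for safety properties by size-reducing simulations. Undecidability results for other models of fault-tolerant algorithms appear in [JKSVW12, BGR26].

### 8.2. Quantified temporal logics

Point 1 of Theorem 4.1 uses the classical substructure argument for $\exists^*\forall^*$ sentences [BGG97]. Finkbeiner and Hahn [FH16] found the analogous boundary between $\exists^*\forall^*$ and $\forall\exists$ for HyperLTL satisfiability; see [MZ20] for small models. Case 1 of Section 5.5 is a counterpart of their undecidability result. HyperLTL has no quantifiers below temporal operators, so types II and III and Case 2 do not arise there.

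Hodkinson, Wolter, and Zakharyaschev [HWZ00] use tilings for lower bounds in first-order temporal logic, and families of runs for decidability over finite domains. Lemma 5.4 is in that spirit, and its profiles adapt an idea of Büchi [Büc62]. Finite and bounded domains for fragments of that logic are studied in [KBC16, PBC19]. These works concern satisfiability, whereas we measure cutoffs in the size of an algorithm.

### 8.3. Partial synchrony

The models with unknown bounds and with GST come from [DLS88]; their relation for solvability is studied in [CGSW24]. Alur and Henzinger [AH98] observed that fairness and fairness with an unknown bound agree for the verification of finite-state systems. Theorem 6.1 carries this idea over to unbounded buffers.

## 9. Conclusion

The cutoffs 1 and 2 for symmetric point-to-point algorithms belong to the first of four types of prefixes. For $\Delta\ge2$, this type is exactly the set of prefixes for which every sentence has a cutoff independent of the algorithm. Two further types remain decidable for finite algorithms and fixed bounds, and every other prefix admits an undecidable sentence.

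We have not determined the exact exponents for types II and III, or the classification for $\Delta\le1$. The algorithm in Section 7 depends on $\Delta$ and $\Phi$, so the decidability of Eventual Weak Accuracy for all bounds at once also remains open.
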